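# SIEVE: The Cost of Best-of-K Completions in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Completions sampled from a fixed policy provide evidence about which actions are good. In a deterministic environment, the best of about $K$ completions competes with every policy that makes no trajectory more than $K$ times likelier, whatever the horizon. In a stochastic environment, the best completion may only be lucky. We determine the cost of recovering the same guarantee there. At horizon $H$ and fixed accuracy, it is $K^{\Theta(1+\log H/\log\log K)}$ simulator calls, so no counterpart of Best-of-$K$ is polynomial in $K$ and $H$. More generally, coming within $\varepsilon$ of every policy within KL divergence $D$ of the completion policy takes $(\beta H)^{\Theta(\beta/\log\beta)}$ calls, where $\beta=D/\varepsilon$. The lower bound applies to all algorithms, even those that can query an exact model of the completion return distribution at every prefix. The upper bound is attained by SIEVE, a nested rejection sampler whose cost does not depend on the numbers of states and actions. SIEVE also removes a logarithm from the exponent of two classical bounds, for planning with a simulator and for public-coin interactive proofs.

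## 1 Introduction

An agent with a simulator can test an action by taking it and letting a fixed policy $\mu$ finish the episode. The average outcome describes $\mu$, which may be weak. To estimate what a stronger policy could achieve, it is natural to look at the best of $K$ outcomes. COMPASS (Anonymous, 2027) fits a model to this statistic, freezes it, and uses its action comparisons to guide a learner.

When the environment is deterministic, this has a simple justification. A good completion can be replayed, so finding one is as good as having a policy that produces it.

Randomness breaks the argument. Suppose one action leads to a choice among 100 doors, with a prize behind a fixed door. A second action leads to a lottery that pays with probability 0.01. Under uniform completions the two actions have the same return distribution, and hence the same Best-of-$K$ value for every $K$. Their optimal values are 1 and 0.01.

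Branching resolves this example. We can return to the prefix just before a success and check whether the same action succeeds again. But the choice may be spread over many steps, and the prize may itself be another problem of the same kind. How much simulation does it take, in general, to turn completions of $\mu$ into the decisions of a much better policy?

We answer this question up to a constant factor in the exponent. The cost stays polynomial in $K$ exactly when the horizon is polylogarithmic in $K$. At longer horizons it is polynomial in $H$, with degree $\Theta(\log K/\log\log K)$. Neither a perfect completion model nor control of the simulator's random seed lowers the order of this degree.

## 2 Related Work

**Completions and Best-of-K.** Setlur et al. (2025) and COMPASS supervise a learner with completions from another policy. COMPASS gives a margin condition under which a comparison survives a change of continuation, and shows that Best-of-$K$ can reverse an ordering. Laidlaw et al. (2024) study environments where a few backups of the random policy's values suffice. We make no such assumption. Huang et al. (2025) analyze Best-of-$K$ through coverage for a single response. Zhou et al. (2025) recover the KL-regularized optimum from the completion return distribution when transitions are deterministic.

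**Skill and luck.** Favoring high returns is known to reward luck in stochastic environments (Levine, 2018; Paster et al., 2022; Zhang, 2026). Pan & Schölkopf (2024) decompose returns into skill and luck, and we borrow their terms. Our subject is the cost of telling the two apart.

**Planning in large state spaces.** Sparse sampling uses $(AH/\varepsilon)^{O(H)}$ calls with $A$ actions (Kearns et al., 2002). Later methods improve the dependence on accuracy but remain exponential in the effective horizon (Grill et al., 2019; Beck et al., 2023). Tabular bounds for KL-regularized control scale with the number of states (Liu, 2026). The closest precursor of our upper bound is Goldberg & Chen (2018), whose nested simulation solves optimal stopping in time polynomial in the horizon at fixed accuracy. We know of no earlier bound of this kind for general control with a KL budget, and of no matching lower bound.

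**Techniques.** Nesting rollout policies is an established idea (Yan et al., 2004). Standard guarantees for policy iteration and mirror descent need a number of iterations that grows with the horizon (Cen et al., 2022; Johnson et al., 2023), so nesting them gives exponential bounds. Our linear reweighting has the form of reward-weighted updates (Dayan & Hinton, 1997) and softmax policy mirror ascent (Asad et al., 2025), with a moving baseline. The logarithmic saving resembles Radzik's (1992) analysis of Newton's method. The lower bound uses identical-until-bad simulation (Maurer, 2002), composed in the spirit of sabotage complexity (Ben-David & Kothari, 2018).

## 3 Problem Setup

An episode starts at $s_0$ and lasts $H$ steps. States record the full history, and state and action sets are countable. Action $a$ at state $s$ leads to a successor drawn from $P(\cdot\mid s,a)$. The terminal state determines the total return $R\in[0,1]$. Logarithms are natural unless marked.

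Fix a completion policy $\mu$. For a policy $\pi$, write

$$J(\pi)=\mathbb E_\pi R,\qquad \mathrm{KL}(\pi)=\mathbb E_\pi\sum_{h=0}^{H-1}\log\frac{\pi(a_h\mid s_h)}{\mu(a_h\mid s_h)}.$$

We call $\pi$ *$K$-covered* if $\prod_h\pi(a_h\mid s_h)/\mu(a_h\mid s_h)\le K$ on every trajectory it can produce. This implies $\mathrm{KL}(\pi)\le\log K$.

A *simulator call* draws an action from $\mu$ at a state already seen, or draws a successor of a state–action pair already seen. Terminal states reveal their return. A *planner* plays one real episode and may make calls before and during it. It is *$(D,\varepsilon)$-competitive* if, for every environment of horizon $H$ and every $\mu$, its expected return is at least

$$\sup_{\mathrm{KL}(\pi)\le D}J(\pi)-\varepsilon.$$

Let $N^*(H,D,\varepsilon)$ be the smallest worst-case number of calls made by such a planner.

For comparison, suppose that $P$ is deterministic. Replaying the best of $\lceil K\log(1/\varepsilon)\rceil$ completions is then within $\varepsilon$ of every $K$-covered $\pi$. Indeed, with probability at least $1-\varepsilon$, rejection sampling would accept one of these completions, and the accepted one has the law of $\pi$.

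## 4 Method

The policy maximizing $\eta J-\mathrm{KL}$ reweights $\mu$ by the exponential of an action value. Exponentiating sampled returns would also reweight the environment's randomness. SIEVE instead builds the weight as a product of factors, each linear in a mean return.

### 4.1 Parameters

Given $\eta\ge e^4$, set

$$L=\Big\lceil\frac{4\eta}{\log\eta}\Big\rceil+\lceil\sqrt\eta\,\rceil,\qquad B=\eta+L,\qquad \xi=\frac1{4HL},\qquad M=\Big\lceil\Big(\frac{4HLB}{\xi}\Big)^2\Big\rceil.$$

Here $L$ is the number of layers, $B$ bounds the scores, $\xi$ is their accuracy, and $M$ is a sample size. A *node* $x$ is a state or a state–action pair.

### 4.2 Nested rejection sampling

Three procedures are defined together by recursion on $k$. Every invocation uses fresh randomness.

**Choosing an action.** $\mathrm{Act}_0(s)$ samples from $\mu$. The procedure $\mathrm{Act}_{k+1}(s)$ draws $a=\mathrm{Act}_k(s)$ and accepts it with probability $(1+\mathrm{Score}_k(s,a))/(1+B)$. It repeats until an action is accepted.

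**Estimating the baseline.** For each $j<k$, let $\bar u_j$ be the average of $M$ runs of $\mathrm{Score}_j(x)$. Then

$$\mathrm{Base}_k(x)=\sum_{j<k}\big[\log(1+\bar u_j)-1\big].$$

**Scoring an action.** $\mathrm{Score}_k(s_h,a_h)$ generates $M$ completions from $(s_h,a_h)$, choosing later actions with $\mathrm{Act}_k$. For each completion it computes

$$\eta R-\sum_{t=h+1}^{H-1}\big[\mathrm{Base}_k(s_t,a_t)-\mathrm{Base}_k(s_t)\big].$$

It averages these numbers, subtracts $\mathrm{Base}_k(s_h,a_h)$, and clips the result to $[0,B]$. For a nonterminal state, $\mathrm{Score}_k(s)$ means $\mathrm{Score}_k(s,\mathrm{Act}_k(s))$.

SIEVE plays $\mathrm{Act}_L$ in the real episode. It uses only samples from $\mu$ and $P$, never their probabilities.

## 5 Theoretical Analysis

We state the overall complexity first, followed by its two halves. Appendix A contains all proofs.

### 5.1 How many completions are needed

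**Theorem 1 (Cost of competing with a KL ball).** There are absolute constants $c,C,\beta_0>0$ with the following property. Let $D\ge1$, $0<\varepsilon\le1/8$, and $\beta=D/\varepsilon\ge\beta_0$. For every $H\ge1$,

$$(\beta H)^{c\beta/\log\beta}\le N^*(H,D,\varepsilon)\le(\beta H)^{C\beta/\log\beta}.$$

The upper bound does not require $\beta\ge\beta_0$.

**Corollary 1 (Stochastic Best-of-K).** Fix $0<\varepsilon\le1/8$. For all sufficiently large $K$ and all $H$, the number of calls needed to come within $\varepsilon$ of every $K$-covered policy is

$$K^{\Theta(1+\log H/\log\log K)}.$$

The constant in the upper bound depends on $\varepsilon$.

Actions separated only by deterministic transitions can be merged into one action. The horizon that enters this power therefore counts the environment's random responses.

### 5.2 Why few layers suffice

**Theorem 2 (Guarantee for SIEVE).** Let $\pi_L$ be the policy sampled by $\mathrm{Act}_L$. For every policy $\pi$,

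$$\eta J(\pi_L)-\mathrm{KL}(\pi_L)\ge\eta J(\pi)-\mathrm{KL}(\pi)-8.$$

One episode uses $(\eta H)^{O(\eta/\log\eta)}$ simulator calls in expectation.

Apart from a safety margin, each layer moves a baseline $b$ toward the current value $v$ by the rule $b\mapsto b+\log(1+v-b)$. This is Newton's method for $\log y=v$ in the variable $y=e^b$. The rule commutes with the soft maximum over actions, and its concavity controls the average over successors. The number of layers can therefore be read off a scalar recursion at the terminal states. That recursion gains order $\log\eta$ per layer for most of its run, regardless of $H$.

### 5.3 Why an exact completion model is not enough

The lower bound grants the planner more than a simulator. It knows $P$ and $\mu$, and it has a *completion oracle*. Given any node, visited or not, the oracle returns the exact distribution of $R$ when $\mu$ completes the episode. This provides every Best-of-$K$ statistic and any pairing of random seeds. A simulator call can be answered with at most one oracle query.

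**Theorem 3 (Lower bound with an exact model).** There are absolute constants $c',\beta_0>0$ with the following property. Let $D\ge1$, $0<\varepsilon\le1/8$, $\beta=D/\varepsilon\ge\beta_0$, and $H\ge\beta^2$. Every $(D,\varepsilon)$-competitive planner needs at least

$$H^{c'\beta/\log\beta}$$

queries to the completion oracle. This holds with two actions, uniform $\mu$, binary returns, and transitions that are fair coin flips.

The construction replaces the doors and the lottery by long random walks. Actions drive the walk in a skill block, and coins drive it in a luck block. Steering a walk costs little KL divergence. Each step has so little influence, however, that identifying the driver requires $H^{\Omega(1)}$ outcomes. Each outcome is the type of another block, so these costs multiply. The KL budget pays for $\Omega(\beta/\log\beta)$ blocks.

## 6 Consequences

**Planning without regularization.** With $A$ actions and uniform $\mu$, every policy has $\mathrm{KL}(\pi)\le H\log A$.

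**Corollary 2.** For $A\ge2$ actions, total return in $[0,1]$, and fixed $0<\varepsilon\le1/8$, an $\varepsilon$-optimal planner needs $A^{\Theta(H)}$ simulator calls in the worst case.

With two actions, this replaces the $2^{O(H\log H)}$ bound of sparse sampling by $2^{O(H)}$.

**Interactive proofs.** Goldreich & Håstad (1998) showed that a language with a public-coin proof in which the prover sends $b$ bits can be decided in randomized time $2^{O(b\log b)}\mathrm{poly}(|x|)$. As usual, the verifier runs in polynomial time, message lengths are fixed in advance, and completeness and soundness are $2/3$ and $1/3$.

**Corollary 3.** Every such language can be decided with bounded error in time $2^{O(b)}\mathrm{poly}(|x|)$, for any number of rounds.

## 7 Conclusion, Limitations, and Future Work

**Conclusion.** Samples from one fixed policy suffice to compete with all policies it covers, provided that completions may branch. At fixed coverage and accuracy the cost is polynomial in the horizon. The degree of this polynomial necessarily grows with the coverage, even when completion returns are known exactly.

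**Limitations.** The constants in the upper and lower exponents are far apart. SIEVE establishes a complexity bound and is not a practical algorithm. The lower bound concerns black-box returns, so it does not exclude gains from a model that exploits additional structure. The upper exponents in Corollaries 1 and 2 grow with $1/\varepsilon$, and we do not claim that this dependence is optimal.

**Future work.** The leading constant in the exponent remains open. The hard instances also spread each decision over many weak steps. It would be useful to know whether a bound on the number of influential steps restores polynomial cost.

## A Theory Details

Appendices A.1–A.2 prove Theorem 2. Appendices A.3–A.5 prove Theorem 3. Appendix A.6 derives Theorem 1 and the corollaries.

### A.1 Accuracy of the scores

For a pair or nonterminal state $x$, define

$$u_k(x)=\mathbb E\,\mathrm{Score}_k(x),\qquad b_0(x)=0,\qquad b_{k+1}(x)=b_k(x)+\log(1+u_k(x))-1.$$

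At a terminal state use the same recursion with $u_k=\eta R-b_k$. There $u_0\ge0$ and $u_{k+1}=u_k+1-\log(1+u_k)\ge1$, so the recursion is well defined. All these functions are deterministic.

Let $\pi_k$ be the law of $\mathrm{Act}_k$. Then $u_k(s)=\mathbb E_{a\sim\pi_k}u_k(s,a)$, and rejection sampling gives exactly

$$\frac{\pi_{k+1}(a\mid s)}{\pi_k(a\mid s)}=\frac{1+u_k(s,a)}{1+u_k(s)},\qquad\text{so}\qquad \log\frac{\pi_k(a\mid s)}{\mu(a\mid s)}=b_k(s,a)-b_k(s). \tag{1}$$

Let $V_k(x)$ be the expectation under $\pi_k$, starting at $x$, of $\eta R$ minus the sum of $\log(\pi_k/\mu)$ over the actions still to be chosen. Put $w_k=V_k-b_k$, and write $Pf(s,a)$ for the mean of $f$ over successors. By (1),

$$V_k(s,a)=PV_k(s,a),\qquad w_k(s)=\mathbb E_{a\sim\pi_k}w_k(s,a). \tag{2}$$

At terminal states, $w_k=u_k$.

**Lemma 1.** At every node, $0\le w_k\le B$ for $k\le L$, and $|u_k-w_k|\le\xi$ for $k<L$.

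**Proof.** KL divergence is nonnegative, so $V_k\le\eta$. Also $b_k\ge-k$. Hence $w_k\le B$. Clearly $w_0\ge0$. Assume that $w_k\ge0$ everywhere, with $k<L$. We prove the accuracy bound at $k$ and then show that $w_{k+1}\ge0$.

*Accuracy.* Scores lie in $[0,B]$, and $\log(1+\cdot)$ is 1-Lipschitz there. Therefore

$$\mathbb E\,|\mathrm{Base}_k(x)-b_k(x)|\le LB/\sqrt M.$$

Replacing every baseline estimate in $\mathrm{Score}_k(s,a)$ by $b_k$ thus changes the unclipped output by at most $2HLB/\sqrt M$ in expected absolute value.

After this replacement, (1) shows that each completion is an unbiased sample of $V_k(s,a)$. Its absolute value is at most $\eta+(H-1)L\log(1+B)\le HLB$. The average of $M$ such samples has expected absolute error at most $HLB/\sqrt M$.

The unclipped output therefore has expected distance at most $3HLB/\sqrt M\le3\xi/4$ from $w_k(s,a)$. Clipping cannot increase this distance, because $w_k\in[0,B]$. This proves the accuracy bound at pairs. It follows at states by (2).

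*Nonnegativity.* Fix a nonterminal state $s$. Let $r(a)=\pi_{k+1}(a\mid s)/\pi_k(a\mid s)$ and $\chi=\mathbb E_{\pi_k}r^2-1\ge0$. By (1) and $\log r\le r-1$,

$$\mathbb E_{\pi_{k+1}}u_k(s,a)-u_k(s)=(1+u_k(s))\chi,\qquad \mathbb E_{\pi_{k+1}}\log r\le\chi.$$

Consequently,

$$\begin{aligned}
&\mathbb E_{\pi_{k+1}}\Big[V_k(s,a)-\log\frac{\pi_{k+1}(a\mid s)}{\mu(a\mid s)}\Big]-V_k(s)\\
&\qquad=\mathbb E_{\pi_{k+1}}\big[w_k(s,a)-\log r\big]-w_k(s)\ \ge\ u_k(s)\chi-2\xi\ \ge\ -2\xi.
\end{aligned}$$

Backward induction over the episode gives $V_{k+1}\ge V_k-2H\xi$ at every node. Since $\log(1+u_k)\le u_k\le w_k+\xi$,

$$w_{k+1}\ge w_k-2H\xi-\log(1+u_k)+1\ge1-(2H+1)\xi\ge0.\qquad\square$$

### A.2 Return and cost of SIEVE

**Proof of Theorem 2.** We control the baseline across transitions, across actions, and at the end of the episode.

*Transitions.* Define $d_k(s,a)=Pb_k(s,a)-b_k(s,a)$. By (2), $d_k=w_k-Pw_k$. Lemma 1, Jensen's inequality, and the tangent bound for the logarithm give, at each pair,

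$$\begin{aligned}
d_{k+1}&=d_k+P\log(1+u_k)-\log(1+u_k)\\
&\le d_k+\log(1+Pw_k)-\log(1+w_k)+2\xi\\
&\le d_k-\frac{d_k}{1+w_k}+2\xi\ =\ \frac{w_k}{1+w_k}\,d_k+2\xi.
\end{aligned}$$

The multiplier lies in $[0,1]$ and $d_0=0$. Hence $d_L\le2L\xi=1/(2H)$.

*Actions.* Let $\pi$ have finite $\mathrm{KL}(\pi)$, since otherwise there is nothing to prove. By (1) and the nonnegativity of the divergence from $\pi$ to $\pi_L$,

$$\mathbb E_{a\sim\pi}\big[b_L(s,a)-b_L(s)\big]\le\mathbb E_{a\sim\pi}\log\frac{\pi(a\mid s)}{\mu(a\mid s)}.$$

Summing the two bounds along an episode of $\pi$ yields

$$\mathbb E_\pi b_L(s_H)-b_L(s_0)\le\mathrm{KL}(\pi)+\tfrac12. \tag{3}$$

*Terminal states.* Here $u_0\le\eta$ and $u_{k+1}=f(u_k)$, where $f(u)=u+1-\log(1+u)$ is nondecreasing on $[0,\infty)$. Since $\eta\ge e^4$,

$$f(u)\le u-\tfrac14\log\eta\quad\text{for }u\ge\sqrt\eta,\qquad f(u)\le u-1\quad\text{for }u\ge7.$$

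In particular, $f$ maps each of $[0,\sqrt\eta]$ and $[0,7]$ into itself. The sequence enters the first interval within $\lceil4\eta/\log\eta\rceil$ steps, and the second within $\lceil\sqrt\eta\rceil$ more. Thus $b_L(s_H)\ge\eta R-7$.

Combining this with (3) and $w_L(s_0)\ge0$,

$$\eta J(\pi_L)-\mathrm{KL}(\pi_L)=V_L(s_0)\ge b_L(s_0)\ge\eta J(\pi)-\mathrm{KL}(\pi)-8.$$

*Cost.* Let $T_k$ be the supremum of the expected numbers of calls made by $\mathrm{Act}_j(s)$ and $\mathrm{Score}_j(s,a)$, over all inputs and all $j\le k$. Then $1\le T_0\le2MH$.

Each rejection trial succeeds with probability at least $1/(1+B)$ and is independent of earlier trials. So $\mathrm{Act}_{k+1}$ costs at most $2(1+B)T_k$. Next, $\mathrm{Base}_{k+1}$ costs at most $2LMT_k$. It follows that

$$T_{k+1}\le MH\big[1+2(1+B)T_k+4LMT_k\big]\le(\eta H)^{O(1)}T_k.$$

An episode costs at most $HT_L$, and $L=O(\eta/\log\eta)$. $\square$

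### A.3 Skill and luck instances

Each step consists of an action $a\in\{\pm1\}$ followed by a fair coin $c\in\{\pm1\}$. The state is the history, and $\mu$ is uniform. Only the binary return function is unknown. The completion oracle therefore just reports the mean return under $\mu$.

Fix an integer $m\ge1$ and a power of four $n\ge4$. Set

$$\theta=2^{-m},\qquad\Lambda=2^{mn},\qquad g(z)=\min\Big\{1,\max\Big\{0,\tfrac12+\tfrac z{\sqrt n}\Big\}\Big\}.$$

We define random return functions called *level-$j$ instances*. Each has a type, skill or luck. A level-0 instance has no steps, and returns 1 for skill and 0 for luck. For $j\ge1$, an instance begins with a block of $2mn$ steps.

**Walk.** Every history $s$ of fewer than $mn$ steps has an independent uniform hidden sign $\sigma(s)$. The step $(a,c)$ from $s$ has increment

$$\sigma(s)\,a\quad\text{in a skill instance},\qquad \sigma(s)\,c\quad\text{in a luck instance}.$$

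For a history $y$ of $mn$ steps, divide its increments into $m$ consecutive groups of size $n$, with sums $Z_1,\dots,Z_m$. Put $p(y)=\prod_{i=1}^mg(Z_i)$. Each factor is a multiple of $1/\sqrt n$, so $\Lambda p(y)$ is an integer.

**Exit.** Each $y$ has an independent uniform hidden bijection $\tau_y:\{\pm1\}^{mn}\to\{1,\dots,\Lambda\}$. During the next $mn$ steps, actions are ignored and the coins form a string $\omega$. The *exit* $(y,\omega)$ has type skill if $\tau_y(\omega)\le\Lambda p(y)$, and luck otherwise. Given these types, each exit continues with an independent level-$(j-1)$ instance of its type.

**Lemma 2.** The following hold for every realization of the hidden variables.

1. In a level-$j$ skill instance, some $11^{mj}$-covered policy has return 1.
2. In a level-$j$ luck instance, every policy has expected return at most $1-(1-\theta)^j$.
3. For $j\ge1$, both types have mean return $\theta$ under $\mu$. For $j\ge2$, the same is true from every node in the first block.

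**Proof.** Given $y$, the exit has type skill with probability exactly $p(y)$ over the coins $\omega$.

(1) Let $Z$ be a sum of $n$ independent uniform signs. Since $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, the Paley–Zygmund inequality gives $\Pr(Z^2\ge n/4)\ge3/16$. By symmetry, $\Pr(Z\ge\sqrt n/2)\ge3/32>1/11$.

In a skill block, actions control the increments. Choose them so that each group is uniform conditional on $Z_i\ge\sqrt n/2$, and follow $\mu$ during the exit steps. The likelihood ratio of the block is at most $11^m$. Moreover $p(y)=1$, so the next instance has type skill. Apply induction.

(2) In a luck block, the increments are independent uniform signs under every policy. Since $g(z)+g(-z)=1$, we have $\mathbb Ep(y)=\theta$. With probability $(1-\theta)^j$, all $j$ exits have type luck and the return is zero.

(3) Under $\mu$, increments are independent uniform signs in both types. This proves the claim for $j=1$. For $j\ge2$, every exit has mean return $\theta$ by induction. $\square$

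### A.4 Hiding the type

An *emulator* for level $j$ is a randomized procedure that answers oracle queries. It holds the type in a sealed register, which it may *read* while answering a query. Its behavior before the read does not depend on the type. For each type, its interaction with any user must have the same law as interaction with a random instance of that type.

Call an emulator *$\rho$-lazy* if, for every adaptive randomized user making a bounded number of queries,

$$\Pr(\text{the type is read})\le\rho\,\mathbb EN'.$$

Here $N'$ counts queries up to and including the one that causes the read, or all queries if there is no read.

**Lemma 3.** For every $j\ge1$, level $j$ has a $\rho_j$-lazy emulator with $\rho_j=(5n^{-1/4})^{j-1}$.

**Proof.** At level 1, read the type on the first query and sample an instance. This is 1-lazy.

*Construction.* Let $j\ge2$. Attach an independent level-$(j-1)$ emulator to each exit, leaving its type undecided. Answer queries inside the first block with $\theta$, as Lemma 2 permits. Pass every other query to the emulator at its exit.

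When that emulator tries to read its type, we call this a *request*. Each exit makes at most one request. To answer requests, maintain two partial sign tables, $\sigma_{\rm skill}$ and $\sigma_{\rm luck}$. On a request from $(y,\omega)$, proceed as follows.

1. For every proper prefix $s$ of $y$ without an entry, draw a fresh uniform sign $z$. If $(a,c)$ is the step following $s$ in $y$, set $\sigma_{\rm skill}(s)=za$ and $\sigma_{\rm luck}(s)=zc$.
2. Compute $p_{\rm skill}(y)$ and $p_{\rm luck}(y)$, each from its own table and increment rule.
3. Draw $\tau_y(\omega)$ uniformly from the values not yet used by $\tau_y$.
4. If the two probabilities give the same exit type, return it. Otherwise, read the level-$j$ type and use the corresponding probability.

*Correctness.* Fix the level-$j$ type. Each new entry in its table is uniform and independent of the past, and each $\tau_y$ is sampled without replacement. Every answer to a request is the one dictated by these variables. The procedure is therefore the construction of Appendix A.3, with the hidden variables sampled when first needed and the subinstances replaced by their emulators.

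*Probability of a read.* Consider the $i$th request, with walk $y$. The two increments at a prefix $s$ agree if $y$ leaves $s$ by the same step as the walk that created the entry at $s$. They can differ only where $y$ separates from an earlier requested walk. Each earlier walk separates from $y$ at most once, so at most $i-1$ increments differ.

Changing one increment changes $p$ by at most $2/\sqrt n$. Hence

$$|p_{\rm skill}(y)-p_{\rm luck}(y)|\le2(i-1)/\sqrt n.$$

Let $q=n^{1/4}$. For $i\le q$, at least $\Lambda/2$ values are available in step 3, and at most $2q\Lambda/\sqrt n$ of them cause disagreement. Given the past, this request causes a read with probability at most $4q/\sqrt n=4/q$.

Stop the interaction at the level-$j$ read, and let $\nu$ be the number of requests made. Then

$$\Pr(\text{read})\le\frac4q\sum_{i\le q}\Pr(\nu\ge i)+\Pr(\nu>q)\le\frac5q\,\mathbb E\nu. \tag{4}$$

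*Number of requests.* Fix an exit $e$. Until $e$ makes its request, the rest of the stopped system is an adaptive user of its emulator. This user sees the emulator's randomness only through its answers. By induction, the probability that $e$ makes a request is at most $\rho_{j-1}$ times the expected number of queries passed to $e$.

Each query goes to at most one exit. Summing over exits gives $\mathbb E\nu\le\rho_{j-1}\mathbb EN'$. Substituting in (4) completes the induction. $\square$

### A.5 From hidden types to lost return

**Proof of Theorem 3.** Take $\beta_0$ sufficiently large, and set

$$m=\lceil\log_2\beta\rceil,\qquad \ell=\Big\lfloor\frac{\beta}{48m}\Big\rfloor.$$

Let $n$ be the largest power of four not exceeding $H/\beta$. Choose the integer $t\ge0$ for which $\alpha=2^{-t}$ lies in $[8\varepsilon,16\varepsilon)$. Since $\varepsilon\ge1/\beta$, we have $t\le m$.

*The environment.* Actions in the first $t$ steps are ignored. The return is zero unless all $t$ coins equal $+1$. If they do, the next action selects one of two independent level-$\ell$ instances, and the coin of that step is ignored. One instance has type skill and the other has type luck, in uniformly random order.

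This uses $t+1+2mn\ell\le m+1+H/24\le H$ steps. Any remaining steps are ignored.

*The comparator.* Select the skill instance and use the policy from Lemma 2, following $\mu$ wherever actions are ignored. The expected return is $\alpha$. If the first $t$ coins all equal $+1$, the likelihood ratio is at most

$$2\cdot11^{m\ell}\le e^{3m\ell}\le e^{\beta/16}. \tag{5}$$

Otherwise it is 1. The KL divergence is therefore at most $\alpha\beta/16\le D$.

*The planner.* Suppose it makes at most $N$ queries. Condition on the first $t$ real coins all being $+1$, an event independent of the return function. Answer queries inside the two instances with the emulators from Lemma 3. By Lemma 2, all other answers are known constants.

Stop at the first read or at the selecting action, whichever comes first. Applying laziness to each emulator and summing shows that a read comes first with probability at most $\rho_\ell N$. The stopped interaction is independent of the order of the two types. Hence the planner selects the luck instance with probability at least $(1-\rho_\ell N)/2$.

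Later queries cannot predict the real coins, so Lemma 2 bounds the return after this selection. Also $(1-\theta)^\ell\ge1-\ell/\beta\ge3/4$. Averaged over return functions, the planner falls short of the comparator by at least

$$\alpha\cdot\frac34\cdot\frac{1-\rho_\ell N}{2}.$$

If $\rho_\ell N\le1/2$, this is at least $3\varepsilon/2$, and some fixed return function violates competitiveness. Therefore

$$N>\tfrac12\big(n^{1/4}/5\big)^{\ell-1}.$$

Finally, $n>H/(4\beta)\ge\sqrt H/4$. For large $\beta_0$ this gives $n^{1/4}/5\ge H^{1/9}\ge2$, so $N\ge H^{(\ell-2)/9}$. Since $\ell=\Theta(\beta/\log\beta)$, the theorem follows. $\square$

### A.6 The complexity bound and its consequences

**Proof of Theorem 1.** For the upper bound, run SIEVE with $\eta=\lceil18\beta\rceil\ge144$. By Theorem 2, every $\pi$ with $\mathrm{KL}(\pi)\le D$ satisfies

$$J(\pi)-J(\pi_L)\le(D+8)/\eta\le\varepsilon/2.$$

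If the number of calls reaches $2/\varepsilon$ times its bound in expectation, finish the episode with $\mu$. By Markov's inequality, this loses at most another $\varepsilon/2$. Since $2/\varepsilon\le2\beta$, the worst-case cost is $(\beta H)^{O(\beta/\log\beta)}$.

For the lower bound with $H\ge\beta^2$, use Theorem 3 and $\beta H\le H^{3/2}$.

For $H<\beta^2$, give the first step $A=\lfloor e^{\beta/8}\rfloor$ actions, with $\mu$ uniform. One uniformly chosen action has return 1, and the others have return 0. Later steps are ignored. Consider the policy that selects the good action with probability $4\varepsilon$ and otherwise follows $\mu$. Its return is at least $4\varepsilon$. By convexity, its KL divergence is at most $4\varepsilon\log A\le D$.

Each call or oracle query tests at most one action. A planner making $N$ of them therefore selects the good action with probability at most $(N+1)/A$. Competitiveness requires $N+1\ge3\varepsilon A\ge3A/\beta$. For large $\beta$,

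$$N\ge e^{\beta/9}\ge(\beta H)^{\beta/(27\log\beta)}.\qquad\square$$

**Proof of Corollary 1.** Take $D=\log K$ and note that

$$(\beta H)^{\beta/\log\beta}=\exp\big(\beta(1+\log H/\log\beta)\big).$$

The upper bound follows from Theorem 1. For the lower bound it suffices to treat $\varepsilon=1/8$, so that $\beta=8\log K$. Both comparators used above are then $K$-covered, by (5) and by $A\le K$. $\square$

**Proof of Corollary 2.** Take $\mu$ uniform and $D=\max\{1,H\log A\}$. Then $\beta\ge H$, so Theorem 1 gives at most $e^{2C\beta}=A^{O(H/\varepsilon)}$ calls. Conversely, take a deterministic tree with one rewarding leaf, chosen uniformly. With $N$ calls, a planner reaches this leaf with probability at most $(N+1)/A^H$. $\square$

**Proof of Corollary 3.** Treat each prover bit as an action, the verifier's coins as transitions, and acceptance as the return. Add one initial step, with a single action, for the verifier's first message. Then $H=b+1$. With uniform $\mu$, every prover has KL divergence at most $b\log2$.

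Apply the upper bound of Theorem 1 with $D=b+1$ and $\varepsilon=1/8$. The resulting planner is a prover making $2^{O(b)}$ simulator calls. It is accepted with probability at least $2/3-1/8$ on inputs in the language, and at most $1/3$ on other inputs. A constant number of independent runs distinguishes the two cases.

Because the coins are public, each call takes polynomial time. The recursion has depth $O(L)$, so bookkeeping adds a polynomial factor. Finally, the proof of Lemma 1 leaves $\xi/4$ of its error allowance unused. This absorbs rounding every logarithm and score to $O(\log(\eta H))$ bits. $\square$
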